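# Converse theorems for stability and Levitin–Polyak well-posedness in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how a set optimization problem with compact values in $\mathbb R^m$, $m\ge2$, can depend on its ordering cone under the upper set relation. Gupta and Srivastava proved upper Painlevé–Kuratowski convergence of the weak minimal solution sets under perturbations of a solid cone. We prove a converse. Every family of subsets of a closed feasible set which is indexed by the proper solid cones, has this convergence property and has a common point is the family of weak minimal solution sets of one Lipschitz problem. The common point cannot be omitted. For compact feasible sets, we show that the order relations induced by continuous objectives, as the cone ranges over all pointed cones, are exactly the closed increasing families of preorders. Consequently, every $F_{\sigma\delta}$ set of pointed cones is the set of cones for which some continuous problem on a compact set is Levitin–Polyak well-posed. For such problems this set is always a $G_{\delta\sigma\delta}$ set.

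**Keywords** Set optimization · Ordering cone · Painlevé–Kuratowski convergence · Levitin–Polyak well-posedness · Typical compact set

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 54E52

## 1 Introduction

In set optimization the values of the objective map are compared through set relations, such as those of Kuroiwa [11]; see [9] for a general account. These relations are built from an ordering cone which models the preferences of a decision maker. Since preferences are seldom known exactly, it matters what the behaviour of a problem for one cone implies about its behaviour for other cones.

One property of interest is well-posedness in the sense of Levitin and Polyak [12] (in short, LP), which admits minimizing sequences that are only asymptotically feasible. Well-posedness of set optimization problems was studied by Zhang et al. [19] and Crespi et al. [3], and an LP version was given by Khoshkhabar-amiranloo [10]. Gupta and Srivastava [6] introduced a notion which does not use the interior of the cone. It therefore makes sense to ask for which cones, solid or not, a fixed problem is LP well-posed.

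A second property is stability of the solution sets. For vector problems, perturbations of the cone were treated by Luc et al. [14] and Li et al. [13]. For set problems with compact values, Gupta and Srivastava [6, Theorem 5.2] obtained the upper part of the Painlevé–Kuratowski convergence of the weak minimal solution sets. Further stability theorems for set problems, under other perturbations, are due to Peng et al. [16] and Han [7]. These results give sufficient conditions for convergence. They leave open whether the solution sets for different cones obey further laws.

In this paper we prove converse results for the image space $\mathbb R^m$, $m\geq 2$. They are in the spirit of the Sonnenschein–Mantel–Debreu theorem [4], which shows that the elementary properties of excess demand functions are their only general properties. In Sect. 3 we characterize the families of relations, indexed by the pointed cones, that a continuous compact-valued objective can induce on a compact set. In Sect. 4 we deduce that the pointed cones for which such a problem is LP well-posed can form any $F_{\sigma\delta}$ set, and we show that this is within one level of the Borel hierarchy of the best possible result. Section 5 contains the main theorem: for families of solution sets with a common point, the conclusion of [6, Theorem 5.2] is a complete characterization. Hence that theorem cannot be strengthened for such families, even for Lipschitz objectives. Examples show that the common point cannot be omitted and that nonconvex and uncountable values are unavoidable.

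Two earlier ideas enter the proofs. The representation of a single closed preorder by continuous monotone functions goes back to Nachbin [15]; see Evren and Ok [5], and Crespi et al. [2] for the use of such families in set optimization. Here one map has to represent a prescribed preorder for every pointed cone simultaneously. We also use compact sets which are typical in the sense of Baire category. Wieacker [18] proved that their convex hulls are smooth, and Lemma 5.3(ii) is a variant of that fact.

## 2 Preliminaries

Let $X$ be a real normed space and let $Y=\mathbb R^m$, $m\ge2$, carry the Euclidean norm, with closed unit ball $\bar B$ and unit sphere $S$. By a *cone* we always mean a closed convex cone different from $Y$. Let $\mathcal C$ be the set of all cones, $\mathcal C_p$ the set of pointed cones and $\mathcal C_s$ the set of solid cones, that is, cones with nonempty interior. Every cone lies in a *half-space* $H_\lambda=\{y:\langle\lambda,y\rangle\ge0\}$, $\lambda\in S$.

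For $L,K\in\mathcal C$ put
$$\operatorname{ex}(L,K)=\max\{d(y,K):y\in L\cap\bar B\}\in[0,1].$$
With the metric $\max\{\operatorname{ex}(L,K),\operatorname{ex}(K,L)\}$ the space $\mathcal C$ is compact, and convergence in it is Painlevé–Kuratowski convergence. We use the following standard facts [17, Chap. 4].

- **(C1)** The function $d(y,L)$ is continuous on $Y\times\mathcal C$.
- **(C2)** If $L_n\to L$ and $y_n\to y\in\operatorname{int}L$, then $y_n\in\operatorname{int}L_n$ for all large $n$.

We write $\operatorname{Ls}M_n$ for the set of all limits of sequences $x_{n_k}\in M_{n_k}$ with $n_1<n_2<\cdots$.

For nonempty $M,N\subseteq Y$, the upper set relations [11] are
$$M\preccurlyeq^u_LN\iff M\subseteq N-L,\qquad M\prec^u_LN\iff M\subseteq N-\operatorname{int}L .$$
If $N$ is compact, then $N\prec^u_LN$ is false, as one sees by maximizing $\langle\lambda,\cdot\rangle$ on $N$, where $L\subseteq H_\lambda$.

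A map $F:X\rightrightarrows Y$ is *compact-valued* if its values are nonempty and compact. Continuity and Lipschitz continuity of such maps refer to the Hausdorff metric $d_H$. For a nonempty set $A\subseteq X$ we consider the problem
$$(P_{L,A})\qquad \min\nolimits_L F(x)\quad\text{subject to}\quad x\in A .$$

**Definition 2.1** [11] The set $\operatorname{Min}_L(A,F)$ consists of the points $x\in A$ such that $z\in A$ and $F(z)\preccurlyeq^u_LF(x)$ imply $F(x)\preccurlyeq^u_LF(z)$. For $L\in\mathcal C_s$, the set $\operatorname{WMin}_L(A,F)$ consists of the points $x\in A$ for which no $z\in A$ satisfies $F(z)\prec^u_LF(x)$.

**Definition 2.2** [6] A sequence $(x_n)$ in $X$ is *LP minimizing* if there are positive numbers $\epsilon_n\to0$ and points $v_n\in\operatorname{Min}_L(A,F)$ with $d(x_n,A)<\epsilon_n$ and $F(x_n)\preccurlyeq^u_LF(v_n)+\epsilon_n\bar B$. The problem $(P_{L,A})$ is *LP well-posed* (in the set sense) if every such sequence has a subsequence whose distance from $\operatorname{Min}_L(A,F)$ tends to zero.

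For a continuous compact-valued map $F$ put
$$\delta_L(x,y)=\max_{p\in F(x)}\min_{q\in F(y)}d(q-p,L).$$
This function is jointly continuous in $(L,x,y)$ and satisfies the triangle inequality. Moreover, for $\epsilon\ge0$,
$$\delta_L(x,y)\le\epsilon\iff F(x)\preccurlyeq^u_LF(y)+\epsilon\bar B. \tag{1}$$
If $A$ is compact, the sets $\{x\in A:\delta_L(x,v)=0\}$ are compact. Zorn's lemma then gives, for every $v\in A$, a point $w\in\operatorname{Min}_L(A,F)$ with $\delta_L(w,v)=0$.

We recall two known results.

**Theorem 2.1** [6, Theorem 5.2] *Let $A$ be closed and let $F$ be compact-valued and lower semicontinuous on $A$. If $L_n,L\in\mathcal C_s$ and $\operatorname{Ls}(\operatorname{int}L_n)^c\subseteq(\operatorname{int}L)^c$, then $\operatorname{Ls}\operatorname{WMin}_{L_n}(A,F)\subseteq\operatorname{WMin}_L(A,F)$.*

**Theorem 2.2** [5, 15] *Let $\preceq$ be a preorder (a reflexive and transitive relation) with closed graph on a compact metric space $A$. If $x\not\preceq y$, then there is a continuous $\preceq$-nondecreasing function $g:A\to[0,1]$ with $g(x)>g(y)$.*

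## 3 Order relations induced by $(P_{L,A})$

In this section we determine which families of relations can be induced by a single objective map. We write $Q\Subset R$ if $Q\setminus\{0\}\subseteq\operatorname{int}R$. The following lemma provides a screen which dominates a small ball for all cones not contained in $R$, and does not meet the ball's translates along $Q$.

**Lemma 3.1** *Let $Q\Subset R$ be pointed cones. There exist $\lambda\in S$ with $Q\subseteq H_\lambda$, a compact set $T\subseteq S$ and $\rho\in(0,1)$ such that*

*(i) $\rho\bar B\subseteq\operatorname{conv}T$;*

*(ii) $(\rho\bar B+Q)\cap T=\emptyset$;*

*(iii) $\rho\bar B\subseteq T-L$ for every cone $L\not\subseteq R$.*

*Proof* Choose $\lambda\in S$ and $\alpha\in(0,1]$ with $\langle\lambda,y\rangle\ge\alpha\|y\|$ on $Q$. The compact sets $S\setminus\operatorname{int}R$ and $T_0=\{u\in S:\langle\lambda,u\rangle\le\alpha/2\}$ miss $Q$. Hence $d(\cdot,Q)\ge2\theta$ on both, for some $\theta>0$. Put
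$$T=\{u\in S:d(u,Q)\ge\theta\},\qquad \rho=\tfrac12\min\{\theta,\alpha\}.$$
Since $m\ge2$, every point of $\rho\bar B$ lies on a chord of $\bar B$ orthogonal to $\lambda$. The endpoints of this chord lie in $T_0\subseteq T$, which gives (i). Statement (ii) holds because $\rho<\theta$.

For (iii), take $u\in(L\cap S)\setminus R$ and $b\in\rho\bar B$, and choose $t\ge0$ with $b+tu\in S$. Then $|t-1|\le\rho$, so $\|b+tu-u\|\le2\rho\le\theta$. As $d(u,Q)\ge2\theta$, we get $b+tu\in T$. □

**Theorem 3.1** *Let $A\subseteq X$ be nonempty and compact, and let $\preceq_L$, $L\in\mathcal C_p$, be binary relations on $A$. There is a continuous compact-valued map $F:X\rightrightarrows Y$ with*
$$x\preceq_Ly\iff F(x)\preccurlyeq^u_LF(y)\qquad(x,y\in A,\ L\in\mathcal C_p) \tag{2}$$
*if and only if the following hold:*

*(a) each $\preceq_L$ is a preorder;*

*(b) $x\preceq_Ly$ and $L\subseteq K\in\mathcal C_p$ imply $x\preceq_Ky$;*

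*(c) the set $\{(L,x,y):x\preceq_Ly\}$ is closed in $\mathcal C_p\times A\times A$.*

*Proof* The necessity of (a) and (b) is clear, and that of (c) follows from (1). Assume now (a)–(c). We may suppose that $x\not\preceq_Ly$ for some $(L,x,y)$, since otherwise a constant map works.

*Step 1. Separating functions.* Let $x\not\preceq_Ly$. There are pointed cones $Q,R$ with $L\Subset Q\Subset R$ and $x\not\preceq_Ry$. For $L=\{0\}$ take $Q=R=\{0\}$. Otherwise let $\Theta$ be a compact convex base of $L$ and consider the dilating cones $L^s=\operatorname{cone}(\Theta+s\bar B)$ of [1]. They are pointed for small $s>0$ and tend to $L$ as $s\to0$. By (c) we can take $Q=L^s$ and $R=L^{2s}$ with $s$ small.

Apply Theorem 2.2 to $\preceq_R$ to obtain $g$. The conditions $L'\Subset Q$ and $g(x')>g(y')$ define an open neighbourhood of $(L,x,y)$. By the Lindelöf property there is a sequence $(Q_k,R_k,g_k)$, where $Q_k\Subset R_k$ are pointed and $g_k:A\to[0,1]$ is continuous and $\preceq_{R_k}$-nondecreasing, such that
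$$x\not\preceq_Ly\ \Longrightarrow\ L\subseteq Q_k\text{ and }g_k(x)>g_k(y)\text{ for some }k. \tag{3}$$
Extend each $g_k$ continuously to $X$, with values in $[0,1]$. Let $\lambda_k,T_k,\rho_k$ be given by Lemma 3.1 for $Q_k\Subset R_k$.

*Step 2. Placing the screens.* We choose $p_k\in Y$ and $\epsilon_k\in(0,2^{-k}]$, and put
$$Z_k=p_k+\epsilon_kT_k,\qquad B_k=p_k+\epsilon_k\rho_k\bar B .$$
We also choose closed neighbourhoods $N_k$ of $B_k+Q_k$, in such a way that
$$N_k\cap Z_j=\emptyset\ \text{ for all }j,\qquad N_k\cap B_j=\emptyset\ \text{ for all }j\ne k. \tag{4}$$
Start with $p_1=0$ and $\epsilon_1=1/2$. The set $N_1$ exists by Lemma 3.1(ii).

Suppose that (4) holds for the indices less than $k$. Let $z$ maximize $\langle\lambda_k,\cdot\rangle$ on $\bigcup_{j<k}Z_j$. By Lemma 3.1(i), it is also a maximizer on $\bigcup_{j<k}(Z_j\cup B_j)$. Put $p_k=z+2\epsilon_k\lambda_k$. Since $z\notin\bigcup_{j<k}N_j$, we can take $\epsilon_k$ so small that $p_k+\epsilon_k\bar B$ misses $\bigcup_{j<k}N_j$.

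On the closed set $B_k+Q_k$ we have $\langle\lambda_k,\cdot\rangle>\langle\lambda_k,z\rangle$. Together with Lemma 3.1(ii), this shows that $B_k+Q_k$ misses the compact set $Z_k\cup\bigcup_{j<k}(Z_j\cup B_j)$. So does some closed neighbourhood $N_k$ of it, and the induction is complete.

*Step 3. The objective map.* As $\sum\epsilon_k<\infty$, the set $Z=\operatorname{cl}\bigcup_kZ_k$ is compact. By (4) it misses every $B_k+Q_k$. Define
$$F(x)=Z\cup\bigcup_kB_k(x),\qquad B_k(x)=p_k+g_k(x)\epsilon_k\rho_k\bar B .$$
The values are compact because $B_k\subseteq Z+2\epsilon_k\bar B$. The map is continuous because
$$d_H(F(x),F(y))\le\sup_k\epsilon_k|g_k(x)-g_k(y)|.$$

Suppose that $x\preceq_Ly$ and fix $k$. If $L\subseteq R_k$, then $g_k(x)\le g_k(y)$ by (b), so $B_k(x)\subseteq B_k(y)$. If $L\not\subseteq R_k$, then $B_k(x)\subseteq Z_k-L$ by Lemma 3.1(iii). Thus $F(x)\subseteq F(y)-L$.

Suppose that $x\not\preceq_Ly$ and take $k$ as in (3). Let $b=p_k+g_k(x)\epsilon_k\rho_k\lambda_k\in F(x)$. The set $b+L\subseteq B_k+Q_k$ misses $Z$ and all $B_j$ with $j\neq k$. It also misses $B_k(y)$, because $L\subseteq H_{\lambda_k}$ and $\langle\lambda_k,\cdot\rangle<\langle\lambda_k,b\rangle$ on $B_k(y)$. Hence $b\notin F(y)-L$, and (2) follows. □

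**Remark 3.1** Theorem 3.1 fails for $m=1$, and it fails if half-spaces are admitted, since a half-space orders the compact sets totally. Single-valued objectives obey an additional law: $x\preceq_Ly$ and $x\preceq_Ky$ imply $x\preceq_{L\cap K}y$.

## 4 LP well-posedness and the ordering cone

In this section we study the set
$$\mathcal L(A,F)=\{L\in\mathcal C_p:(P_{L,A})\text{ is LP well-posed}\}.$$
We first express well-posedness in terms of the order relation alone.

**Lemma 4.1** *Let $A$ be compact, let $F$ be continuous and compact-valued, and put $M=\operatorname{cl}\operatorname{Min}_L(A,F)$. Then $(P_{L,A})$ is LP well-posed if and only if $x\in A$, $v\in M$ and $F(x)\preccurlyeq^u_LF(v)$ imply $x\in M$.*

*Proof* Let $(x_n)$ be LP minimizing, with associated points $v_n$. Along a subsequence, $x_n\to x\in A$ and $v_n\to v\in M$. By (1), $\delta_L(x,v)=0$. If the condition holds, then $x\in M$, so the problem is LP well-posed.

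Conversely, let $x\in A$, $v\in M$ and $\delta_L(x,v)=0$. Take minimal solutions $v_n\to v$. Then $\delta_L(x,v_n)\to0$, so the constant sequence $x_n=x$ is LP minimizing. Well-posedness gives $x\in M$. □

**Theorem 4.1** *For every $F_{\sigma\delta}$ subset $\mathcal E$ of $\mathcal C_p$ there exist a compact set $A\subseteq\mathbb R$ and a continuous compact-valued map $F:\mathbb R\rightrightarrows Y$ with $\mathcal L(A,F)=\mathcal E$.*

*Proof* Write $\mathcal E=\bigcap_k\mathcal E_k$ with decreasing $F_\sigma$ sets $\mathcal E_k$. For fixed $k$, write $\mathcal E_k=\bigcup_j\mathcal D_j$ with relatively closed sets $\emptyset=\mathcal D_0\subseteq\mathcal D_1\subseteq\cdots$. The relatively closed sets
$$\Big\{L\in\mathcal D_j:\tfrac1{i+1}\le\min\{1,d(L,\mathcal D_{j-1})\}\le\tfrac1i\Big\},\qquad i,j\ge1,$$
have union $\mathcal E_k$, and each cone lies in at most two of them. Arrange all these sets, for all $k$, in a sequence $(\mathcal F_n)$. Then $L\in\mathcal E$ if and only if $L\in\mathcal F_n$ for infinitely many $n$.

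Choose pairwise disjoint Cantor sets $V_n,U_n\subseteq(0,1)$ with $V_n\to\{0\}$ and $U_n\to\{1\}$ in the Hausdorff metric. Put
$$A=\{0,1,2\}\cup\bigcup_n(V_n\cup U_n).$$
Fix a half-space $H$. Every nonempty compact metric space is a continuous image of the Cantor set [8, Theorem 4.18]. So there are continuous maps $\kappa$ and $t$ on $V_n\cup U_n$ such that:

- $(\kappa,t)$ maps $V_n$ onto $\mathcal C\times[0,1]$;
- $\kappa$ maps $U_n$ onto $\{H\}\cup\operatorname{cl}_{\mathcal C}\mathcal F_n$, and $t=0$ on $U_n$.

For $p,q\in V_n\cup U_n$ and $L\in\mathcal C_p$, let $p\preceq_Lq$ mean that the following three conditions hold:

1. $\kappa(p)=\kappa(q)$;
2. $t(p)=t(q)$ or $t(q)\le t(p)\le\operatorname{ex}(L,\kappa(p))$;
3. if $p\in U_n$ and $q\in V_n$, then $\kappa(p)\subseteq L$.

On $\{0,1,2\}$ let $\preceq_L$ be the preorder in which $0$ and $1$ are equivalent and $2$ lies strictly below both. No other pairs are related.

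Conditions (a)–(c) of Theorem 3.1 hold on each $V_n\cup U_n$ and on $\{0,1,2\}$. They hold on $A$ because limits of related pairs with $n\to\infty$ lie in $\{0,1\}^2$. Let $F$ be given by that theorem. We compute the minimal solutions for $L\in\mathcal C_p$.

If $t(q)<\operatorname{ex}(L,\kappa(q))$, then a point $p\in V_n$ with $\kappa(p)=\kappa(q)$ and $t(p)=\operatorname{ex}(L,\kappa(q))$ lies strictly below $q$. If $t(q)\ge\operatorname{ex}(L,\kappa(q))$, then every $p\preceq_Lq$ has the same values of $\kappa$ and $t$ as $q$, and some such $p$ lies in $V_n$. By condition 3, $q$ is then minimal exactly when $q\in V_n$ or $\kappa(q)\subseteq L$. Therefore
$$\begin{aligned}
\operatorname{Min}_L(A,F)\cap V_n&=\{q\in V_n:t(q)\ge\operatorname{ex}(L,\kappa(q))\},\\
\operatorname{Min}_L(A,F)\cap U_n&=\{q\in U_n:\kappa(q)=L\}.
\end{aligned}$$
Both sets are closed. The first is nonempty, and the second is nonempty exactly when $L\in\mathcal F_n$. The point $2$ is minimal, while $0$ and $1$ are not.

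Thus $\operatorname{cl}\operatorname{Min}_L(A,F)$ consists of the minimal solutions, the point $0$ and, exactly when $L\in\mathcal E$, the point $1$. Points below a minimal solution are minimal, and the points below $0$ or $1$ are $0,1,2$. By Lemma 4.1, the problem is LP well-posed exactly when $L\in\mathcal E$. □

**Example 4.1** The solid cones form an open subset of $\mathcal C_p$. The cones with at most $k$ generators form a closed subset, so the polyhedral cones form an $F_\sigma$ set. Hence, among the pointed cones, a continuous problem on a compact set can be LP well-posed exactly for the nonsolid cones, exactly for the polyhedral cones, exactly for the nonpolyhedral cones, or for one prescribed cone only.

The next result shows that some restriction on $\mathcal E$ is necessary.

**Proposition 4.1** *If $A$ is compact and $F$ is continuous and compact-valued, then $\mathcal L(A,F)$ is a $G_{\delta\sigma\delta}$ subset of $\mathcal C_p$.*

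*Proof* For $v\in A$ put $\gamma_L(v)=\max\{\delta_L(v,w):w\in A,\ \delta_L(w,v)=0\}$. This function is upper semicontinuous in $(L,v)$ and vanishes exactly at the minimal solutions. Consider the compact set
$$D_L=\{x\in A:\delta_L(x,v)=0\text{ for some }v\in\operatorname{cl}\operatorname{Min}_L(A,F)\}.$$
For a compact set $V\subseteq A$ we have
$$D_L\cap V\ne\emptyset\iff\inf\{\delta_L(x,v)+\gamma_L(v):x\in V,\ v\in A\}=0 .$$
The forward implication is clear. The reverse one follows by compactness, since a minimal solution $w$ below $v$ satisfies $\delta_L(x,w)\le\delta_L(x,v)+\gamma_L(v)$. The infimum is upper semicontinuous in $L$, so $\{L:D_L\cap V\neq\emptyset\}$ is a $G_\delta$ set.

By Lemma 4.1, LP well-posedness means that $\operatorname{Min}_L(A,F)$ is dense in $D_L$. By Baire's theorem, this means that $D_L\cap\{\gamma_L<1/k\}$ is dense in $D_L$ for every $k$. Fix a countable base of $A$. The last condition says that, for all $k$ and all basic sets $U,U'$ with $\operatorname{cl}U\subseteq U'$, one of the following holds:

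- $D_L\cap\operatorname{cl}U=\emptyset$;
- some basic set $V$ satisfies $\operatorname{cl}V\subseteq U'\cap\{\gamma_L<1/k\}$ and $D_L\cap\operatorname{cl}V\ne\emptyset$.

Each alternative defines a $G_{\delta\sigma}$ set of cones, and the assertion follows. □

We do not determine which $G_{\delta\sigma\delta}$ sets beyond the $F_{\sigma\delta}$ sets occur.

## 5 Stability aspects of $(P_{L,A})$

In this section we prove the converse of Theorem 2.1. The cones need not be pointed. The main step is to find one compact set which has, for every cone $L$, a point that is weakly maximal for exactly those solid cones which are contained in $L$.

**Definition 5.1** Let $C\subseteq Y$ be compact, $L\in\mathcal C$ and $\epsilon>0$.

(i) A point $c\in C$ is *$(L,\epsilon)$-surrounded* in $C$ if for every $u\in S$ with $d(u,L)\ge\epsilon$ there is $q\in C\setminus\{c\}$ with $\big\|\frac{q-c}{\|q-c\|}-u\big\|<\epsilon$.

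(ii) An *$L$-island* of $C$ is a nonempty set $I\subseteq C$, open and closed in $C$, with $(I+L)\cap C=I$. It is an *$(L,\epsilon)$-island* if, in addition, $\operatorname{diam}I<\epsilon$ and every point of $I$ is $(L,\epsilon)$-surrounded in $C$.

If $I$ is an $L$-island of $C$, then every $(L,\epsilon)$-island of $I$ is an $(L,\epsilon)$-island of $C$. The next lemma shows that these notions survive small perturbations.

**Lemma 5.1** *Let $C_n\to C$ be nonempty compact sets converging in the Hausdorff metric, and let $L_n\to L$.*

*(i) If $c_n\in C_n$, $c_n\to c$ and $c$ is $(L,\epsilon)$-surrounded in $C$, then $c_n$ is $(L_n,\epsilon)$-surrounded in $C_n$ for large $n$.*

*(ii) If $I$ is an $(L,\epsilon)$-island of $C$, then $C_n$ has an $(L_n,\epsilon)$-island for large $n$. If $C_n=C$ for all $n$, this island can be taken to be $I$.*

*Proof* (i) Otherwise, along a subsequence, the definition fails for some $u_n\in S$ with $d(u_n,L_n)\geq\epsilon$ and $u_n\to u$. By (C1), $d(u,L)\ge\epsilon$. Take the corresponding $q\in C$ and points $q_n\in C_n$ with $q_n\to q$. For large $n$ the point $q_n$ serves for $u_n$, a contradiction.

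(ii) Take an open set $O$ with $C\cap O=C\cap\operatorname{cl}O=I$, and put $I_n=C_n\cap O$. For large $n$ the set $I_n$ is nonempty, open and closed in $C_n$. Moreover, $I_n\to I$ and $\operatorname{Ls}(C_n\setminus I_n)\subseteq C\setminus I$. The compact set $(C\setminus I)-I$ misses $L$, so by (C1) the set $(C_n\setminus I_n)-I_n$ misses $L_n$ for large $n$. The remaining conditions follow from $I_n\to I$ and (i). □

Let $\mathcal N$ be the open subset of $\mathcal C$ consisting of the cones which are not half-spaces. For each $L\in\mathcal N$ there is $w\in Y$ with $w,-w\notin L$. Indeed, if $L\subseteq H_\lambda$ and $L\cup(-L)=Y$, then $\operatorname{int}H_\lambda\subseteq L$, so $L=H_\lambda$.

**Lemma 5.2** *Let $\mathcal K\subseteq\mathcal C$ be compact, and suppose that $w,-w\notin L$ for all $L\in\mathcal K$. Every nonempty finite set $E\subseteq Y$ can be approximated in the Hausdorff metric by finite sets $G$ with the following property: for each $L\in\mathcal K$ there is $p\in G$ with $(p+L)\cap G=\{p\}$.*

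*Proof* After scaling, we may assume that $w$ is as short as we please. Put $G_0=E+\{w,2w,\dots,mw\}$ and fix $L\in\mathcal K$. Choose $z\in E$ maximal for the preorder induced by $M=L+\mathbb Rw$. We claim that the $m$ sets $(z+iw+L)\cap G_0$, $1\le i\le m$, are pairwise disjoint.

Let $q=z'+kw$, with $z'\in E$, belong to the $i$th and the $j$th set, and put $l=q-z-iw\in L$. Then $z'-z\in M$. By maximality, $z-z'\in M$, and hence $-l\in M$. Write $-l=l'+sw$ with $l'\in L$. Since $-sw=l+l'\in L$, we have $s=0$, so $-l\in L$. It follows that
$$(i-j)w=(q-z-jw)-l\in L .$$
Thus $i=j$, which proves the claim.

Now let $G=\pi(G_0)$, where $\pi:G_0\to Y$ is injective and close to the identity. For a fixed $L_0\in\mathcal K$, (C1) shows that $\pi(q)-\pi(p)\in L$ implies $q-p\in L_0$, provided that $L$ is close to $L_0$ and $\pi$ is close to the identity. By the compactness of $\mathcal K$, the following therefore holds for all $\pi$ sufficiently close to the identity. For each $L\in\mathcal K$ there are $p_1,\dots,p_m\in G$ for which the sets $(p_i+L)\cap G$ are pairwise disjoint.

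Choose such a $\pi$ so that $q_1'-q_1,\dots,q_m'-q_m$ are linearly independent whenever $q_1,q_1',\dots,q_m,q_m'$ are distinct points of $G$. This only requires avoiding the zeros of finitely many nonzero polynomials.

Given $L\in\mathcal K$, let $q_i$ be maximal in $(p_i+L)\cap G$ for the preorder induced by $L$. Suppose that each set $(q_i+L)\cap G$ contains a point $q_i'\ne q_i$. These $2m$ points are distinct, and maximality gives $q_i'-q_i\in L\cap(-L)$. Then $L=Y$, a contradiction. So some $q_i$ has the required property. □

**Lemma 5.3** *In the complete metric space of nonempty compact subsets of $Y$, the sets $C$ with the following properties form a residual set.*

*(i) Every nonempty open and closed subset of $C$ has an $(L,1/n)$-island for all $L\in\mathcal N$ and $n\in\mathbb N$.*

*(ii) If $H$ is a half-space, $c\in C$ and $(c+\operatorname{int}H)\cap C=\emptyset$, then $c$ is $(H,1/n)$-surrounded in $C$ for all $n\in\mathbb N$.*

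*Proof* (i) Fix $\epsilon=1/n$ and $L_0\in\mathcal N$. Choose $w$ with $w,-w\notin L_0$. Choose a finite subset $V$ of $\{u\in S:d(u,L_0)\ge\epsilon/2\}$ whose open $\epsilon$-neighbourhood covers this set. By (C1), $L_0$ has a compact neighbourhood $\mathcal K\subseteq\mathcal N$ such that every $L\in\mathcal K$ misses $V\cup\{w,-w\}$ and satisfies
$$u\in S,\ d(u,L)\ge\epsilon\ \Longrightarrow\ d(u,L_0)\ge\epsilon/2 .$$
Let $\mathcal G$ be the family of compact sets which have an $(L,\epsilon)$-island for every $L\in\mathcal K$. It is open by Lemma 5.1(ii) and the compactness of $\mathcal K$.

To see that $\mathcal G$ is dense, take $G$ from Lemma 5.2. By continuity and compactness,
$$s_0=\min_{L\in\mathcal K}\ \max_{p\in G}\ \min_{q\in G\setminus\{p\}}d(q-p,L)>0 .$$
Let $0<s<s_0$ and $G'=G\cup(G+sV)$. For $L\in\mathcal K$, a point $p$ attaining the maximum satisfies $(p+L)\cap G'=\{p\}$. The points of $p+sV$ show that $p$ is $(L,\epsilon)$-surrounded. So $\{p\}$ is an $(L,\epsilon)$-island, and $G'\in\mathcal G$. Since finite sets are dense, $\mathcal G$ is dense.

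Let $O$ be a finite union of open balls with rational centres and radii. The compact sets $C$ with
$$C\cap\partial O=\emptyset\quad\text{and}\quad C\cap O\in\mathcal G\cup\{\emptyset\}$$
form an open family. This family is dense: approximate a given set by a finite set missing $\partial O$, and then perturb its part in $O$ into $\mathcal G$.

For each $n$, countably many of the neighbourhoods $\mathcal K$ cover $\mathcal N$. Every open and closed subset of a compact set $C$ has the form $C\cap O$. So (i) holds on a countable intersection of open dense families.

(ii) Fix $n$. The sets satisfying (ii) for this $n$ form an open family. Indeed, suppose that $C_k\to C$ and that (ii) fails for $(C_k,H_k,c_k)$. Along a subsequence, $(H_k,c_k)\to(H,c)$. By (C2), $(c+\operatorname{int}H)\cap C=\emptyset$, and by Lemma 5.1(i), $c$ is not $(H,1/n)$-surrounded in $C$.

The family is dense because it contains all finite unions of closed balls of positive radius. For such a set, $c$ lies on one of the balls, and this ball is tangent at $c$ to the boundary of $c+H$. So the ball contains $c+tu$ for every $u\notin H$ and all small $t>0$. □

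**Proposition 5.1** *Let $C$ be as in Lemma 5.3. There is a compact set $\Sigma\subseteq C\times\mathcal C$ which projects onto $\mathcal C$ and such that, for every $(c,L)\in\Sigma$:*

*(i) $(c+\operatorname{int}L)\cap C=\emptyset$;*

*(ii) if $c'\in C\cap(c+L)$, $K\in\mathcal C_s$ and $K\not\subseteq L$, then $c'\in C-\operatorname{int}K$.*

*Proof* The conclusion of (ii) holds whenever $c'$ is $(L,1/n)$-surrounded in $C$ for all $n$. To see this, apply Definition 5.1(i), with $n$ large, to a unit vector $u\in\operatorname{int}K\setminus L$.

Let $\mathcal K\subseteq\mathcal N$ be compact. We construct successive finite families of pairs $(I,\mathcal K')$, where $\mathcal K'\subseteq\mathcal K$ is compact and $I$ is an $L$-island of $C$ for all $L\in\mathcal K'$. Stage $0$ consists of the pair $(C,\mathcal K)$.

At stage $n$, each pair $(I,\mathcal K')$ of stage $n-1$ is replaced by finitely many pairs $(I_j,\mathcal K_j')$. Here the sets $\mathcal K_j'$ are compact with union $\mathcal K'$, and $I_j$ is an $(L,1/n)$-island of $I$, hence of $C$, for all $L\in\mathcal K'_j$. Such pairs exist by Lemmas 5.3(i) and 5.1(ii) and the compactness of $\mathcal K'$.

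For each stage form the union of the products $I\times\mathcal K'$. These unions are compact, decrease with $n$ and project onto $\mathcal K$. So their intersection $\Sigma(\mathcal K)$ is compact and projects onto $\mathcal K$. If $(c,L)\in\Sigma(\mathcal K)$, then $c$ lies in an $(L,1/n)$-island of $C$ for every $n$. Hence $(c+L)\cap C=\{c\}$, and $c$ is $(L,1/n)$-surrounded for every $n$. This gives (i) and (ii).

Let $\Sigma_0$ be the set of pairs $(c,H)$, with $c\in C$ and $H$ a half-space, that satisfy (i). Every half-space occurs, since linear functions attain their maxima on $C$. If $(c,H)\in\Sigma_0$ and $c'\in C\cap(c+H)$, then $(c',H)\in\Sigma_0$. So (ii) follows from Lemma 5.3(ii).

Finally, let $\mathcal K_k$ consist of the cones whose distance from the set of half-spaces lies in $[\frac1{k+1},\frac1k]$, and put
$$\Sigma=\Sigma_0\cup\bigcup_{k\ge1}\Sigma(\mathcal K_k).$$
It remains to show that $\Sigma$ is closed. Let $(c_n,L_n)\in\Sigma$ converge to $(c,L)$. If $L\in\mathcal N$, the sequence eventually lies in a finite union of the compact sets $\Sigma(\mathcal K_k)$. If $L$ is a half-space, then (i) passes to the limit by (C2), so $(c,L)\in\Sigma_0$. □

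We fix a set $C$ as in Lemma 5.3. It depends on none of the data in the following theorem.

**Theorem 5.1** *Let $A\subseteq X$ be closed, let $W:\mathcal C_s\rightrightarrows A$, and suppose that some point $a$ belongs to $W(L)$ for all $L\in\mathcal C_s$. The following are equivalent.*

*(i) There is a compact-valued map $F:X\rightrightarrows Y$, lower semicontinuous on $A$, with $\operatorname{WMin}_L(A,F)=W(L)$ for all $L\in\mathcal C_s$.*

*(ii) $\operatorname{Ls}W(L_n)\subseteq W(L)$ whenever $L_n,L\in\mathcal C_s$ and $\operatorname{Ls}(\operatorname{int}L_n)^c\subseteq(\operatorname{int}L)^c$.*

*(iii) The graph of $W$ is closed in $\mathcal C_s\times A$, and $K\subseteq L$ implies $W(L)\subseteq W(K)$.*

*(iv) For every $\eta>0$, statement (i) holds with a $1$-Lipschitz map $F$ such that $F(a)=C\subseteq F(x)\subseteq C+\eta\bar B$ for all $x\in X$.*

*Proof* Clearly (iv) implies (i), and (i) implies (ii) by Theorem 2.1. If (ii) holds, then (C2) gives the closedness of the graph, and constant sequences give the monotonicity. So (ii) implies (iii).

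Assume (iii), and let $\Sigma$ be given by Proposition 5.1. Define a subset of $X\times Y$ by
$$\Omega=(\{a\}\times Y)\cup\bigcup_{(c,L)\in\Sigma,\ L\in\mathcal C_s}W(L)\times(c+L).$$
Let $r(x,y)$ be the minimum of $\eta$ and the distance from $(x,y)$ to $\Omega$ in the norm $\|x\|+\|y\|$. Put
$$F(x)=\bigcup_{c\in C}\big(c+r(x,c)\bar B\big).$$
Each value is a continuous image of $C\times\bar B$, hence compact. Since $r$ is $1$-Lipschitz, so is $F$. Also, $F(a)=C\subseteq F(x)\subseteq C+\eta\bar B$.

Let $L\in\mathcal C_s$ and $x\in W(L)$, and choose $c$ with $(c,L)\in\Sigma$. We claim that
$$(c+\operatorname{int}L)\cap F(x)=\emptyset. \tag{5}$$
Otherwise there are $y\in c+\operatorname{int}L$ and $c'\in C$ with $\|y-c'\|\le r(x,c')$. By Proposition 5.1(i), $y\ne c'$. Moving $y$ slightly towards $c'$ gives $y'\in c+L$ with $\|y'-c'\|<r(x,c')$. This is impossible because $(x,y')\in\Omega$.

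By (5), $c\notin F(x)-\operatorname{int}L$. On the other hand, $c\in F(z)$ for every $z\in A$. Hence $x\in\operatorname{WMin}_L(A,F)$.

Now let $K\in\mathcal C_s$ and $x\in A\setminus W(K)$. We show that
$$C\subseteq F(x)-\operatorname{int}K. \tag{6}$$
Let $c'\in C$. If $r(x,c')>0$, then $c'$ is an interior point of $F(x)$, so $c'\in F(x)-\operatorname{int}K$. Suppose that $r(x,c')=0$. Since $x\ne a$, there are $(c_n,L_n)\in\Sigma$ with $L_n\in\mathcal C_s$, points $x_n\in W(L_n)$ and vectors $l_n\in L_n$ such that
$$x_n\to x,\qquad c_n+l_n\to c'.$$
Passing to a subsequence, we have $(c_n,L_n)\to(c,L)\in\Sigma$, and then $c'\in c+L$.

If $K\subseteq L$, then $L$ is solid, and (iii) gives $x\in W(L)\subseteq W(K)$, a contradiction. Thus $K\not\subseteq L$, and Proposition 5.1(ii) yields
$$c'\in C-\operatorname{int}K\subseteq F(x)-\operatorname{int}K.$$
This proves (6), which says that $F(a)\prec^u_KF(x)$. Hence $x\notin\operatorname{WMin}_K(A,F)$, and (iv) follows. □

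**Remark 5.1** (i) Let $W$ satisfy (ii) without having a common point. If $a\in X\setminus A$, then Theorem 5.1 applies to $W(L)\cup\{a\}$ on $A\cup\{a\}$. So every family allowed by Theorem 2.1 occurs after adjoining one feasible point.

(ii) For the map in (iv), the minimal solutions form the closed set $\{x\in A:F(x)\preccurlyeq^u_LF(a)\}$. If $A$ is compact, Lemma 4.1 shows that the problem is LP well-posed for every cone. In this setting, LP well-posedness therefore places no further restriction on the weak minimal solution sets.

**Corollary 5.1** *Let $\mathcal O\subseteq\mathcal C_s$ be open, and suppose that $K\in\mathcal O$ and $K\subseteq L\in\mathcal C_s$ imply $L\in\mathcal O$. Then there is a compact set $N\supseteq C$ with $\mathcal O=\{L\in\mathcal C_s:C\prec^u_LN\}$.*

*Proof* Let $A=\{0,1\}\subseteq\mathbb R$ and $a=0$. Put $W(L)=\{0\}$ for $L\in\mathcal O$ and $W(L)=A$ otherwise. Take $F$ from Theorem 5.1(iv) and put $N=F(1)$. □

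The following example shows that neither convex nor countable values suffice in Theorem 5.1.

**Example 5.1** Let $m=2$. By Corollary 5.1 there are compact sets $M,N$ such that $M\prec^u_LN$ exactly when the opening angle of $L$ exceeds $\pi/2$. Consider any pair with this property.

The set $N$ is not convex. Otherwise the relations $M\prec^u_HN$ for all half-planes $H$ would give $M\subseteq\operatorname{int}N$, and so $M\prec^u_LN$ for every solid cone $L$.

The set $M$ is uncountable. Indeed, for each right-angled cone $L$ there is $p\in M$ with $(p+\operatorname{int}L)\cap N=\emptyset$. If $M$ were countable, one point $p$ would serve for two distinct right-angled cones $L,L'$ with overlapping interiors. It would then serve for the cone $L\cup L'$, whose angle exceeds $\pi/2$, a contradiction.

The last example shows that the common point cannot be replaced by nonemptiness of the sets $W(L)$.

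**Example 5.2** Let $A=\{0,1,2\}\subseteq\mathbb R$, and let $e_1,e_2$ be the first two coordinate vectors of $Y$. For $L\in\mathcal C_s$ define $W(L)$ as follows:

- $0\in W(L)$ if and only if $L\subseteq H_{e_1}$ or $L\subseteq H_{e_2}$;
- $1\in W(L)$ if and only if $L\subseteq H_\lambda$ for some $\lambda\in S$ with $\lambda_1\ge\lambda_2$;
- $2\in W(L)$ if and only if $L\subseteq H_\lambda$ for some $\lambda\in S$ with $\lambda_2\ge\lambda_1$.

Then $W$ has nonempty values and satisfies (iii). It satisfies (ii) as well, as one sees by applying Theorem 5.1 after adjoining a common point. Suppose that $W(L)=\operatorname{WMin}_L(A,F)$ for all $L\in\mathcal C_s$ and some compact-valued $F$. The solid cones
$$L_n=\Big\{y:y_i+\tfrac1n(y_1+\dots+y_m)\ge0,\ i=1,\dots,m\Big\}$$
contain $(n+1)e_2-e_1$ and $(n+1)e_1-e_2$, so $0\notin W(L_n)$. Hence some $j\in\{1,2\}$ satisfies $F(j)\prec^u_{L_n}F(0)$ for infinitely many $n$. By compactness, $F(j)\subseteq F(0)-\mathbb R^m_+$.

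The point $0$ is weakly minimal for both $H_{e_1}$ and $H_{e_2}$, and both cones contain $\mathbb R^m_+$. So $j$ is weakly minimal for both. This contradicts $W(H_{e_1})=\{0,1\}$ and $W(H_{e_2})=\{0,2\}$.
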